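# The Worst-Case Convergence Exponent of Nested Benders Decomposition for Multistage Distributionally Robust Optimization on Scenario Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence rate of nested Benders decomposition is determined for $T$-stage distributionally robust convex programs on finite scenario trees, with a compact convex ambiguity set at each node. It is assumed that recourse is relatively complete, that the states lie in compact convex subsets of $\mathbb R^d$ of bounded diameter, and that the cost-to-go functions and the cuts have a common Lipschitz constant. The gap between the cost of the averaged first-stage decision and the lower bound is then at most $\epsilon$ after $O(T^3(T/\epsilon)^{\beta})$ iterations, where

$$\beta=\max\Big\{1,\ \tfrac12\sqrt{d^2-1}\,\tanh\big(\tfrac{T-1}{2}\operatorname{arccosh}d\big)\Big\},$$

with an additional squared logarithm when $d=3$. The bound depends neither on the number of scenarios nor on the ambiguity sets. For every $d$ and $T$, the exponent is attained by linear problems with moment ambiguity sets when ties between optimal solutions of subproblems are broken unfavorably.

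**Keywords** multistage stochastic programming · distributionally robust · scenario tree model · decomposition method · iteration complexity

**Mathematics Subject Classification** 90C15 · 90C47 · 90C60

## 1 Introduction

In a multistage stochastic program, decisions alternate with observations of a random process. If the process has finitely many realizations, its histories form a scenario tree. The transition probabilities of the tree are seldom known exactly, and a distributionally robust model replaces them with ambiguity sets. In the linear case, the resulting problem is

$$\min_{\substack{A_1x_1=b_1\\x_1\ge0}}c_1^\top x_1+\sup_{P_2\in\mathbb P_2}\mathbb E\Big[\min_{\substack{B_2x_1+A_2x_2=b_2\\x_2\ge0}}c_2^\top x_2+\cdots+\sup_{P_T\in\mathbb P_T}\mathbb E\big[\min_{\substack{B_Tx_{T-1}+A_Tx_T=b_T\\x_T\ge0}}c_T^\top x_T\big]\Big],\tag{1}$$

where $(B_t,b_t)$ is random. Attaching a separate ambiguity set to each node makes the model time consistent in the sense of Shapiro [1].

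Yu, Sun and Wang [2] studied (1) with the moment ambiguity sets of Delage and Ye [3], and adapted nested Benders decomposition [4] to it. Each iteration of their method visits the whole tree. Their main result [2, Theorem 30] states that the approximations become exact along convergent subsequences and that the limit points are optimal. Its hypotheses include an inf-compactness condition, bounded subgradients and uniqueness of the worst-case distributions. It gives no rate. Asymptotic convergence of related sampling methods is proved in [5] and, for risk-averse problems, in [6].

Most quantitative results concern dual dynamic programming with stagewise independent data. For states of dimension $d$, Lan [7] and Zhang and Sun [8] obtained iteration bounds of order $\epsilon^{-d}$, and Zhang and Sun [9] extended the analysis to distributionally robust problems. For nested decomposition on a general tree, the bound in [8] also grows with the number of nodes. The same paper gives a lower bound with exponent $d/2-1$ for a dual dynamic programming method on convex problems.

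More recently, Leclère [10] proved a bound of order $T(T/\epsilon)^{d+1}$ for randomly sampled forward passes. It does not involve the number of scenarios, but it requires a known, stagewise independent distribution. Dimension-free bounds have been derived from strong convexity in [11, 12], at the price of at least exponential dependence on $T$.

Two difficulties arise for the method of [2]. The first is that the worst-case distribution changes between iterations, so there is no fixed distribution under which the progress at different nodes can be added up. The second is that a cut is only as accurate as the approximations below it. Different subtrees may be inaccurate at different times, and there may be arbitrarily many of them.

This paper makes two contributions. To state them, let

$$\alpha_n=\frac{\sqrt{d^2-1}}2\,\tanh\Big(\frac n2\operatorname{arccosh}d\Big),\qquad \beta=\max\{1,\alpha_{T-1}\}.\tag{2}$$

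Thus $\alpha_1=(d-1)/2$ and $\alpha_2=(d^2-1)/(2d)$, and $\alpha_n$ tends to $\alpha_\infty=\frac12\sqrt{d^2-1}<d/2$.

First, suppose that the problem is convex with relatively complete recourse, that the state sets are compact with diameter at most $D$, and that the cost-to-go functions and cuts are $L$-Lipschitz. We show that $C_dT^3(TLD/\epsilon)^\beta$ iterations, times a squared logarithm if $d=3$, produce an $\epsilon$-accurate lower bound and an $\epsilon$-optimal averaged first-stage decision (Theorem 10). The constant $C_d$ depends only on $d$. Neither stagewise independence nor uniqueness of worst-case distributions is needed. Restarting the method stage by stage gives, with the same exponent, a policy that is $\epsilon$-optimal at every node (Corollary 11).

Second, we show that the exponent in Theorem 10 cannot be reduced for any $d$ and $T$, even for problem (1) with moment ambiguity sets (Theorem 14). The examples depend on $\epsilon$ and use the freedom, which the method allows, to choose among optimal solutions of subproblems. For fixed $T$ and $d\ne3$, the two bounds agree up to a constant factor.

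Some of the tools have earlier origins. The packing argument in Lemma 5 is a variant of the one used by Dudley [13] and Bronshtein and Ivanov [14] to approximate convex bodies. Bounding the error of a cut by errors at the next stage underlies the analyses in [7, 8, 10]. Slow examples in which each cut removes only a cap of a convex body appear in [15, Section 3.3] and [8]. The new steps are to measure errors against affine minorants of the cost-to-go function, which removes the first difficulty, and to set up a recursion between adjacent stages that accounts for the second.

Section 2 describes the model and the method. Section 3 proves the upper bound, and Section 4 constructs the matching examples. Section 5 concludes.

## 2 Problem Formulation and the Decomposition Method

Let $\mathcal N$ be a finite tree with root $i_0$ at stage $1$ and all leaves at stage $T\ge2$. A node $i$ has stage $t(i)$, parent $a(i)$ and set of children $\mathcal T(i)$. Its *height* is $T-t(i)$.

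Each node has a state set $X_i\subset\mathbb R^d$ and a cost $f_i:X_{a(i)}\times X_i\to\mathbb R\cup\{+\infty\}$. At the root, the first argument is a fixed initial state and is omitted. Each non-leaf node has a set $\mathbb P_i$ of probability vectors on $\mathcal T(i)$. The dynamic programming equations are

$$Q_i(x)=\min_{y\in X_i}\{f_i(x,y)+\mathcal Q_i(y)\},\qquad \mathcal Q_i(x)=\max_{p\in\mathbb P_i}\sum_{j\in\mathcal T(i)}p_jQ_j(x),\tag{3}$$

with $\mathcal Q_i\equiv0$ at the leaves. The optimal value is $v^*=Q_{i_0}$.

In problem (1), the state consists of the components of the decision that enter the constraints of the next stage, and $f_i$ is the stage cost minimized over the remaining components. The ambiguity sets of [2, 3] consist of the distributions of the next observation $\xi$ for which

$$(\mathbb E[\xi]-\mu_i)^\top\Sigma_i^{-1}(\mathbb E[\xi]-\mu_i)\le\gamma_1,\qquad \mathbb E[(\xi-\mu_i)(\xi-\mu_i)^\top]\preceq\gamma_2\Sigma_i,\tag{4}$$

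where $\gamma_1>0$, $\gamma_2\ge1$ and $\Sigma_i\succ0$.

**Assumption 1** *The sets $X_i$ and $\mathbb P_i$ are nonempty, compact and convex. Each $f_i$ is jointly convex and lower semicontinuous, and for every $x\in X_{a(i)}$ there is $y\in X_i$ with $f_i(x,y)<\infty$.*

Iteration $k$ generates an affine cut $l_i^k$ at each non-leaf node. For $k\ge2$, the *model* at node $i$ is $\tilde{\mathcal Q}_i^k=\max\{l_i^1,\dots,l_i^{k-1}\}$, with $\tilde{\mathcal Q}_i^k\equiv0$ at the leaves. Put

$$\hat Q_i^k(x)=\min_{y\in X_i}\{f_i(x,y)+\tilde{\mathcal Q}_i^k(y)\},\qquad \hat{\mathcal Q}_i^k(x)=\max_{p\in\mathbb P_i}\sum_{j\in\mathcal T(i)}p_j\hat Q_j^k(x).\tag{5}$$

The following is Algorithm 1 of [2], written for (3) and without its stopping test.

**Algorithm 1** For $k=1,2,\dots$, perform two steps.

* **Forward Step.** Proceed from the root to the leaves. If $k=1$, take any $x_i^1\in X_i$ with $f_i(x_{a(i)}^1,x_i^1)<\infty$. If $k\ge2$, take any minimizer $x_i^k$ in the definition of $\hat Q_i^k(x_{a(i)}^k)$.
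* **Backward Step.** Proceed from the nodes of height one to the root. Take any affine $l_i^k$ such that $l_i^k\le\hat{\mathcal Q}_i^{k+1}$ on $X_i$ and $l_i^k(x_i^k)=\hat{\mathcal Q}_i^{k+1}(x_i^k)$.

For the linear model with the sets (4), the cuts are computed in [2] by conic programming. A *run* is any sequence of choices permitted by Algorithm 1. All norms are Euclidean.

**Assumption 2** *There are $L,D>0$ such that, at each non-leaf node, $X_i$ has diameter at most $D$, $\mathcal Q_i$ is $L$-Lipschitz on $X_i$, and $\|\nabla l_i^k\|\le L$ for all $k$.*

**Remarks.**

(i) Bounds of this kind are standard in complexity analysis [7, 8, 10]. Assumption 20 of [2] bounds the subgradients of $\mathcal Q_i$. Assumption 2 also bounds the slopes of the cuts.

(ii) The Lipschitz requirements hold, for example, if each $f_j$ is convex on $\mathbb R^d\times X_j$ and $L$-Lipschitz in its first argument, and the cuts are formed from subgradients of $\hat{\mathcal Q}_i^{k+1}$ on $\mathbb R^d$.

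For a non-leaf node $i$, let $\mathcal W_i$ be the set of affine functions $w$ with $\|\nabla w\|\le L$ and $w\le\mathcal Q_i$ on $X_i$.

**Lemma 3** *Suppose Assumptions 1 and 2 hold, and let $i$ have height $n\ge1$. Then*

*(i) for every $z\in X_i$, some $w\in\mathcal W_i$ satisfies $w(z)=\mathcal Q_i(z)$;*

*(ii) $l_i^k\in\mathcal W_i$ for all $k$;*

*(iii) $0\le\mathcal Q_i-\tilde{\mathcal Q}_i^k\le2nLD$ on $X_i$ for all $k\ge2$.*

*Proof* By induction on the height, the functions in (3) are finite and convex. The function $x\mapsto\min_{y\in X_i}\{\mathcal Q_i(y)+L\|x-y\|\}$ is a convex $L$-Lipschitz extension of $\mathcal Q_i$ to $\mathbb R^d$. Any of its supporting planes at $z$ gives (i).

Suppose that (iii) holds at the children of $i$, which is trivial if they are leaves. Then $0\le\mathcal Q_i-\hat{\mathcal Q}_i^{k}\le2(n-1)LD$ for $k\ge2$. This gives (ii), and also $\mathcal Q_i(x_i^1)-l_i^1(x_i^1)\le2(n-1)LD$. Since $\mathcal Q_i-l_i^1$ is $2L$-Lipschitz, (iii) follows. □

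The root values $v^k=\hat Q_{i_0}^k$ are therefore nondecreasing lower bounds on $v^*$. For $K\ge2$, define

$$\bar x^K=\frac1{K-1}\sum_{k=2}^Kx_{i_0}^k,\qquad \Gamma_K=f_{i_0}(\bar x^K)+\mathcal Q_{i_0}(\bar x^K)-v^K.\tag{6}$$

The gap $\Gamma_K$ is the sum of the suboptimality of $\bar x^K$ and the error $v^*-v^K$ of the lower bound.

## 3 Convergence Rate of the Decomposition Method

Assumptions 1 and 2 are in force throughout this section. Until Theorem 10, we rescale states and costs so that $L=D=1$, and we take $d\ge2$. The letters $C,C_1,C_2$ denote constants that are at least one and depend only on $d$. The value of $C$ may change from line to line.

We begin with the recursion behind (2). For $b\ge0$, let

$$\kappa(b)=b+\frac{d+1}2,\qquad \psi(b)=\frac{d+1}2\Big(1-\frac1{\kappa(b)}\Big)=\frac{d-1}2+\frac b{\kappa(b)}.\tag{7}$$

**Lemma 4** *One has $\alpha_0=0$ and $\alpha_{n+1}=\psi(\alpha_n)$. The function $\psi$ is increasing and $1$-Lipschitz, and $b\le\psi(b)\le\alpha_\infty$ for $0\le b\le\alpha_\infty$.*

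*Proof* Since $\alpha_1=(d-1)/2$, we can write $\psi(b)=(b+\alpha_1)/(1+b\alpha_1/\alpha_\infty^2)$. The recursion is then the addition formula for $\tanh$. The other claims follow from $\psi'(b)=(d+1)/(2\kappa(b)^2)\in(0,1)$ and $\psi(b)-b=(\alpha_\infty^2-b^2)/\kappa(b)$. □

The next lemma counts cuts that exclude all later points and do not exclude earlier points by much.

**Lemma 5** *Let $z_1,\dots,z_N\in\mathbb R^d$ have pairwise distances at most $1$, let $g_1,\dots,g_N$ have norms at most $2$, and let $0<\tau\le\Delta$. Suppose that*

$$g_k^\top(z_m-z_k)\le-\tau\quad\text{and}\quad g_m^\top(z_k-z_m)\le\Delta\qquad\text{for all }k<m.$$

*Then $N\le1+C\Delta\tau^{-(d+1)/2}$.*

*Proof* Each index $k<N$ has $\|g_k\|\ge\tau$. Divide these indices into groups according to $\sigma/2<\|g_k\|\le\sigma$, where $\sigma\in\{2,1,\frac12,\dots\}$. Fix a nonempty group and put

$$u_k=g_k/\|g_k\|,\qquad \delta=\tau/\sigma\le1,\qquad \delta'=2\Delta/\sigma.$$

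Let $H$ be the convex hull of the points in the group, and let $\mathbb B$ be the closed unit ball. For each index in the group, consider the cap

$$Z_k=\{z\in z_k+\mathbb B:\ u_k^\top(z-z_k)>1-\delta\}.$$

If $k<m$ and $z\in Z_m$, then $u_k^\top(z-z_k)\le1+u_k^\top(z_m-z_k)\le1-\delta$. Hence the caps are disjoint. Each contains the interior of a cone of height $\delta$ and base radius $\sqrt\delta$, so its volume is at least $\delta^{(d+1)/2}/C$.

For $x\in H$ we have $u_k^\top(x-z_k)\le\delta'$. All the caps therefore lie in the set

$$\{z:\ 1-\delta-\delta'<\operatorname{dist}(z,H)\le1\}.$$

By Steiner's formula [16, Chapter 4], $\operatorname{vol}(H+r\mathbb B)$ is a polynomial in $r\ge0$ whose coefficients are nonnegative and monotone under inclusion. Since $H$ lies in a unit ball, they are at most $C$. The displayed set thus has volume at most $C(\delta+\delta')$. If $\delta+\delta'\ge1$, this follows simply from $\operatorname{vol}(H+\mathbb B)\le C$.

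Comparing volumes, the group has at most $C\Delta\tau^{-(d+1)/2}\sigma^{(d-1)/2}$ members. The sum over $\sigma$ is geometric because $d\ge2$. □

Now fix a run and an integer $K\ge2$. Iteration indices in the sums and counts below range over $\{2,\dots,K\}$. For $w\in\mathcal W_i$, let

$$G_i^k(w)=w(x_i^k)-\tilde{\mathcal Q}_i^k(x_i^k),\qquad E_i^k(w)=w(x_i^k)-l_i^k(x_i^k).$$

These are the amounts by which the old model and the new cut fall short of $w$ at the trial point. For $n\ge1$ and $\epsilon,\tau>0$, define

$$R_n(\epsilon)=\sup_{i,w}\sum_k\big(G_i^k(w)-\epsilon\big)_+,\qquad M_n(\tau)=\sup_{i,w}\#\{k:\ G_i^k(w)>\tau,\ E_i^k(w)\le0\}.$$

The suprema are over nodes $i$ of height $n$ and $w\in\mathcal W_i$. Set $R_0\equiv0$.

The advantage of an affine target $w$ is that a single distribution serves for all iterations.

**Lemma 6** *If $i$ has height $n\ge1$ and $w\in\mathcal W_i$, then $\sum_k(E_i^k(w)-\epsilon)_+\le R_{n-1}(\epsilon)$ for all $\epsilon>0$.*

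*Proof* If $n=1$, then $l_i^k(x_i^k)=\mathcal Q_i(x_i^k)$, and so $E_i^k(w)\le0$.

Let $n\ge2$. For $j\in\mathcal T(i)$, write $f_j^k=f_j(x_i^k,x_j^k)$ and

$$\mathcal W_j'=\{w_j\in\mathcal W_j:\ w_j\ge\mathcal Q_j-2\text{ on }X_j\}.$$

This set is compact and convex, and it contains the functions supplied by Lemma 3(i). Let $Z\subset\mathbb R^{K-1}$ consist of the vectors with components

$$\zeta_k=\sum_jp_j\big(f_j^k+w_j(x_j^k)\big)-w(x_i^k),\qquad p\in\mathbb P_i,\quad w_j\in\mathcal W_j'.$$

The set $Z$ is compact. It is also convex, because $\theta p_jw_j+(1-\theta)p_j'w_j'$ equals $\theta p_j+(1-\theta)p_j'$ times a convex combination of $w_j$ and $w_j'$.

Let $(\omega_k)$ be any probability vector, and put $y_i=\sum_k\omega_kx_i^k$ and $y_j=\sum_k\omega_kx_j^k$. Choose $p$ attaining $\mathcal Q_i(y_i)$, and choose $w_j\in\mathcal W_j'$ with $w_j(y_j)=\mathcal Q_j(y_j)$. By convexity of $f_j$,

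$$\sum_k\omega_kw(x_i^k)\le\mathcal Q_i(y_i)\le\sum_jp_j\big(f_j(y_i,y_j)+w_j(y_j)\big)\le\sum_k\omega_k\sum_jp_j\big(f_j^k+w_j(x_j^k)\big).$$

Thus $\min_\omega\max_{\zeta\in Z}\omega^\top\zeta\ge0$. By the minimax theorem, $Z$ contains a nonnegative vector. Fix $p$ and $(w_j)$ that produce it.

The models increase with $k$, and $x_j^k$ is a minimizer in (5). Hence

$$l_i^k(x_i^k)=\hat{\mathcal Q}_i^{k+1}(x_i^k)\ge\sum_jp_j\hat Q_j^k(x_i^k)=\sum_jp_j\big(f_j^k+\tilde{\mathcal Q}_j^k(x_j^k)\big).$$

Together with $\zeta_k\ge0$, this gives $E_i^k(w)\le\sum_jp_jG_j^k(w_j)$ for every $k$. Apply the convex nondecreasing function $(\cdot-\epsilon)_+$ and sum over $k$. □

The next two lemmas bound $R$ in terms of $M$, and $M$ in terms of $R$ at the preceding height.

**Lemma 7** *For $1\le n\le T-1$ and $\epsilon>0$,*

$$R_n(\epsilon)\le eT\sum_{\nu=1}^n\int_{\{\epsilon/(eT)<\tau\le2\}}M_\nu(\tau)\,d\tau.$$

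*Proof* Put $q=1-1/T$. Fix a node $i$ of height $n$ and $w\in\mathcal W_i$. Let $s>0$. If $G_i^k(w)>s$ and $E_i^k(w)\le qs$, then $w-qs\in\mathcal W_i$ satisfies $G_i^k(w-qs)>s/T$ and $E_i^k(w-qs)\le0$. Therefore

$$\#\{k:G_i^k(w)>s\}\le\#\{k:E_i^k(w)>qs\}+M_n(s/T).$$

By Lemma 3(iii), the left side vanishes for $s>2T$. Integrating over $\epsilon<s\le2T$ and using Lemma 6, we obtain

$$R_n(\epsilon)\le q^{-1}R_{n-1}(q\epsilon)+T\int_{\{\epsilon/T<\tau\le2\}}M_n(\tau)\,d\tau.$$

Iterate this inequality and use $q^{T-1}\ge1/e$. □

**Lemma 8** *Let $n\ge1$, $B\ge1$ and $0\le b\le d$. If $R_{n-1}(\epsilon)\le B\epsilon^{1-b}$ for all $\epsilon>0$, then*

$$M_n(\tau)\le C_1B^{1/\kappa(b)}(2/\tau)^{\psi(b)}\qquad(0<\tau\le2).$$

*Proof* Fix a node $i$ of height $n$ and $w\in\mathcal W_i$, and omit the subscript $i$. Let

$$I=\{k:G^k(w)>\tau,\ E^k(w)\le0\}.$$

Put $F=\mathcal Q-w$, $g_k=\nabla(l^k-w)$ and $s_k=(l^k-w)(x^k)$. Then $\|g_k\|\le2$, and $s_k\ge0$ for $k\in I$. For $k<m$ in $I$ we have $(l^k-w)(x^m)<-\tau$ and $(l^m-w)(x^k)\le F(x^k)$. Consequently,

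$$g_k^\top(x^m-x^k)\le-\tau-s_k,\qquad g_m^\top(x^k-x^m)\le\min\{F(x^k),2\}.\tag{8}$$

Write $\kappa=\kappa(b)$ and set $\Delta=2\big(B(\tau/2)^{(d+1)/2}\big)^{1/\kappa}$. Then $\Delta\ge\tau$, and substitution shows that

$$1+\Delta\tau^{-(d+1)/2}+B\Delta^{1-\kappa}\le CB^{1/\kappa}(2/\tau)^{\psi(b)}.\tag{9}$$

It suffices to bound $|I|$ by $C$ times the left side of (9). If $\Delta\ge2$, this follows from (8) and Lemma 5, so assume $\Delta<2$.

By (8) and Lemma 5, at most $1+C\Delta\tau^{-(d+1)/2}$ indices $k\in I$ have $F(x^k)\le\Delta$. The remaining indices belong to the classes

$$I_\Phi=\{k\in I:\ \Phi<F(x^k)\le2\Phi\},\qquad\Phi\in\{\Delta,2\Delta,4\Delta,\dots\}.$$

Fix $\Phi$. We divide $I_\Phi$ into two parts.

*Indices with $s_k\ge\Phi/4$.* By (8), Lemma 5 applies with parameters $\Phi/4$ and $2\Phi$. There are at most $1+C\Phi^{-(d-1)/2}$ such indices.

*Indices with $s_k<\Phi/4$.* Say that $w'\in\mathcal W_i$ *covers* $k$ if $(w'-w)(x^k)>\Phi/2$. As long as $I_\Phi$ has an index not covered by the functions chosen so far, select one, and choose a function in $\mathcal W_i$ that equals $\mathcal Q$ at its trial point. This function covers the selected index, so the procedure ends.

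Let $z_1,\dots,z_N$ be the selected points and $w_1,\dots,w_N$ the chosen functions, in order of selection. For $\nu<\nu'$,

$$\nabla(w_\nu-w)^\top(z_{\nu'}-z_\nu)\le\Phi/2-F(z_\nu)\le-\Phi/2,$$

$$\nabla(w_{\nu'}-w)^\top(z_\nu-z_{\nu'})\le F(z_\nu)-F(z_{\nu'})\le\Phi.$$

Lemma 5 gives $N\le1+C\Phi^{-(d-1)/2}$. If $w_\nu$ covers $k$ and $s_k<\Phi/4$, then $E^k(w_\nu)>\Phi/4$. By Lemma 6, for each $\nu$ the number of such $k$ is at most $(8/\Phi)R_{n-1}(\Phi/8)\le8^dB\Phi^{-b}$.

Combining the two parts,

$$|I_\Phi|\le C\big(1+\Phi^{-(d-1)/2}\big)\big(1+B\Phi^{-b}\big).$$

For $\Phi\le2$, this is at most $CB\Phi^{1-\kappa}$. Since $\kappa\ge3/2$, these terms sum to at most $CB\Delta^{1-\kappa}$. The values of $F$ on $X_i$ lie in an interval of length $2$, so at most two classes with $\Phi>2$ are nonempty. They contribute at most $CB$, which is also bounded by a constant times $B\Delta^{1-\kappa}$. The lemma follows from (9). □

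We now solve the recursion. For $d\ge4$, put $b_1=\alpha_1$ and $\eta=1/3$. For $d=3$, take any $\eta\in(0,1/3]$ and put $b_1=1+\eta$. In both cases let $b_{n+1}=\psi(b_n)$. By Lemma 4, the sequence $(b_n)$ is nondecreasing and lies in $[1+\eta,\alpha_\infty]$. Moreover, $b_n=\alpha_n$ if $d\ge4$, and $b_n\le\alpha_n+\eta$ if $d=3$.

**Proposition 9** *Let $1\le n\le T-1$ and $\epsilon>0$. Then*

*(i) $R_n(\epsilon)\le C\eta^{-2}T^{2+b_n}\epsilon^{1-b_n}$ if $d\ge3$;*

*(ii) $R_n(\epsilon)\le CT^{10/3}$ if $d=2$.*

*Proof* (i) Suppose that, for some $A\ge1$,

$$M_\nu(\tau)\le AT(2/\tau)^{b_\nu}\qquad(1\le\nu\le n,\ 0<\tau\le2).\tag{10}$$

Since $b_\nu\le b_n$ and $b_n-1\ge\eta$, Lemma 7 gives

$$R_n(\epsilon)\le C_2A\eta^{-1}T^{2+b_n}\epsilon^{1-b_n}.\tag{11}$$

We prove (10) by induction on $n$, with $A=C_1^2C_2/\eta$. For $n=1$, apply Lemma 8 with $B=1$ and $b=0$, and note that $\psi(0)=\alpha_1\le b_1$. If (10) holds for $n$, apply Lemma 8 to (11). Since $\kappa(b_n)\ge2+b_n\ge2$,

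$$M_{n+1}(\tau)\le C_1(C_2A/\eta)^{1/2}\,T\,(2/\tau)^{b_{n+1}}=AT(2/\tau)^{b_{n+1}}.$$

This completes the induction, and (11) gives (i).

(ii) Here $\kappa(1)=5/2$ and $\psi(1)=9/10$. Put $B=(20eC_1T^2)^{5/3}$, and suppose that $R_\nu\le B$ for all $\nu<n$. Lemma 8 with $b=1$ gives $M_\nu(\tau)\le C_1B^{2/5}(2/\tau)^{9/10}$ for $\nu\le n$. Since $\int_0^2(2/\tau)^{9/10}d\tau=20$, Lemma 7 gives $R_n\le20eC_1T^2B^{2/5}=B$. □

We return to general $L$, $D$ and $d\ge1$, and state the main result.

**Theorem 10** *There is a constant $C_d$, depending only on $d$, with the following property. Suppose Assumptions 1 and 2 hold. Let $0<\epsilon\le LD$, let $\beta$ be given by (2), and put*

$$K(\epsilon)=1+\Big\lceil C_d\,T^3\Big(\frac{TLD}\epsilon\Big)^{\beta}\Lambda\Big\rceil,\qquad \Lambda=\begin{cases}\ln^2(eTLD/\epsilon)&\text{if }d=3,\\1&\text{otherwise.}\end{cases}$$

*Then $\Gamma_K\le\epsilon$ for all $K\ge K(\epsilon)$. In particular, $v^*-v^K\le\epsilon$, and $\bar x^K$ is an $\epsilon$-optimal first-stage decision.*

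*Proof* Rescale so that $L=D=1$. If $d=1$, append a zero coordinate to the states. This does not change $\beta$, which equals $1$ for $d\le2$.

By Lemma 3(i), there is $w\in\mathcal W_{i_0}$ with $w(\bar x^K)=\mathcal Q_{i_0}(\bar x^K)$. Convexity of $f_{i_0}$ gives

$$f_{i_0}(\bar x^K)+\mathcal Q_{i_0}(\bar x^K)\le\frac1{K-1}\sum_{k=2}^K\big(f_{i_0}(x_{i_0}^k)+w(x_{i_0}^k)\big)=\frac1{K-1}\sum_{k=2}^K\big(v^k+G_{i_0}^k(w)\big).$$

Since $v^k\le v^K$, it follows that

$$\Gamma_K\le\frac\epsilon2+\frac{R_{T-1}(\epsilon/2)}{K-1}.$$

Thus $\Gamma_K\le\epsilon$ as soon as $K-1\ge2R_{T-1}(\epsilon/2)/\epsilon$. By Proposition 9, whose bounds do not depend on $K$, the right side is at most $CT^{7/3}(T/\epsilon)$ for $d=2$ and at most $C\eta^{-2}T^2(T/\epsilon)^{b_{T-1}}$ for $d\ge3$. This proves the theorem for $d\ne3$.

For $d=3$, choose $\eta=1/(3\ln(eT/\epsilon))$. Then $(T/\epsilon)^\eta\le e^{1/3}$ and $\eta^{-2}=9\Lambda$. □

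Theorem 30 of [2] asserts optimality in the limit at every node. A quantitative counterpart is obtained by fixing the decisions one stage at a time.

For $t=1,\dots,T-1$ and each node $i$ of stage $t$, restart Algorithm 1 on the subtree rooted at $i$, with the parent state fixed at $\hat x_{a(i)}$. Perform $K(\epsilon/T)$ iterations, and let $\hat x_i$ be the average in (6). Finally, solve the leaf problems exactly. The nested worst-case cost of the resulting policy from node $i$ is

$$U_i=f_i(\hat x_{a(i)},\hat x_i)+\max_{p\in\mathbb P_i}\sum_{j\in\mathcal T(i)}p_jU_j,$$

where the last term is absent at the leaves.

**Corollary 11** *Suppose Assumption 1 holds, Assumption 2 holds for each of these runs, and $0<\epsilon\le LD$. Then $U_i\le Q_i(\hat x_{a(i)})+\epsilon$ at every node. The procedure solves no more subproblems than $T\,K(\epsilon/T)$ iterations on the whole tree.*

*Proof* The bound of Theorem 10 is nondecreasing in the number of stages, so it applies to every subtree. Hence $f_i(\hat x_{a(i)},\hat x_i)+\mathcal Q_i(\hat x_i)\le Q_i(\hat x_{a(i)})+\epsilon/T$. At a non-leaf node, this gives

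$$U_i-Q_i(\hat x_{a(i)})\le\frac\epsilon T+\max_{j\in\mathcal T(i)}\big(U_j-Q_j(\hat x_i)\big).$$

The first claim follows by induction on the height. The second holds because the subtrees rooted at a common stage are disjoint. □

## 4 A Family of Worst-Case Test Problems

In this section we show that the exponent $\beta$ is attained. The trial points of a node run through parallel layers of a paraboloid, and each cut is supplied by a different child. A child withholds its cut until its turn comes, by making equally slow progress in its own subtree. Until Theorem 14, let $d\ge2$.

Every node has the state set $Y=[0,1]^{d-1}\times[0,4]$, whose points are written $y=(u,r)$. Put $y^\circ=(0,4)$ and $y^\bullet=(0,2)$.

To each height $n\ge1$ we assign a number $h_n\in(0,1/4]$ and an integer $J_n\ge1$. List all pairs

$$(u,\rho)\in\Big(\sqrt{2h_n}\,\mathbb Z^{d-1}\cap[0,1/d]^{d-1}\Big)\times\{0,2h_n,\dots,2(J_n-1)h_n\}$$

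as $(u_m,\rho_m)$, $m=1,\dots,N_n$, with $\rho_m$ nondecreasing. Their number satisfies

$$N_n\ge J_n\big(d\sqrt{2h_n}\big)^{-(d-1)}.\tag{12}$$

Set $h_0=N_0=0$. The parameters are called *admissible* if, at every height $n\ge1$ under consideration,

$$2(J_n-1)h_n\le h_{n-1},\qquad (J_n-1)\big(2\sqrt{J_n}+1\big)^{d-1}\le N_{n-1}.\tag{13}$$

**Lemma 12** *For each $n\ge1$ there is $c_n>0$, depending only on $d$ and $n$, such that every sufficiently small $h>0$ admits admissible parameters for heights $1,\dots,n$ with $h_n=h$ and $N_n\ge c_nh^{-\alpha_n}$.*

*Proof* For $n=1$, take $J_1=1$ and use (12). For $n\ge2$, write $b=\alpha_{n-1}>0$ and $\kappa=\kappa(b)$, and set

$$J_n=\Big\lfloor\big(3^{1-d}c_{n-1}(2h)^{-b}\big)^{1/\kappa}\Big\rfloor,\qquad h_{n-1}=2J_nh.$$

As $h\to0$, we have $J_n\to\infty$ and $h_{n-1}\to0$, because $0<b<\kappa$. The induction hypothesis therefore applies to $h_{n-1}$.

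The first condition in (13) is clear. The second follows from

$$3^{d-1}J_n^{(d+1)/2}\le c_{n-1}(2J_nh)^{-b}\le N_{n-1}.$$

By (12), $N_n$ is at least a constant times $h^{-b/\kappa-(d-1)/2}$. This equals $h^{-\alpha_n}$ by (7) and Lemma 4. □

Fix admissible parameters for heights $1,\dots,T-1$. At height $n$, define

$$z_m^n=(u_m,\|u_m\|^2+\rho_m),\qquad \lambda_m^n(u,r)=2u_m^\top u-\|u_m\|^2+\rho_m-r,\qquad \varphi_n(u,r)=\tfrac12h_n(4-r),$$

and let $\varphi_0\equiv0$. We have $\|u_m\|^2\le1/4$, $\rho_m\le1/4$ and

$$\lambda_m^n(z_k^n)=\rho_m-\rho_k-\|u_m-u_k\|^2.$$

These formulas give the following properties.

* **(a)** $\varphi_n\ge0$ on $Y$, $\varphi_n(y^\circ)=0$, $\varphi_n(y^\bullet)=h_n$, and $\frac32h_n\le\varphi_n(z_k^n)\le2h_n$.
* **(b)** $\lambda_m^n(z_m^n)=0$. Moreover, $\lambda_m^n\le-\varphi_n$ at $y^\circ$, at $y^\bullet$, and at every $z_k^n$ with $k>m$.
* **(c)** $\lambda_m^n(z_k^n)\le h_{n-1}$ for all $k$, and $\lambda_m^n(z_k^n)>0$ for at most $N_{n-1}$ indices $k$.

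For (b), note that $k>m$ implies either $\rho_k\ge\rho_m+2h_n$, or $\rho_k=\rho_m$ and $\|u_m-u_k\|^2\ge2h_n$. For (c), a positive value requires $\rho_k<\rho_m$ and $\|u_m-u_k\|^2<2J_nh_n$, so (13) applies.

We now define the problem. A node of height $n\ge1$ has $N_n$ children, and its ambiguity set is the whole probability simplex. Its $m$th child has the cost

$$f_m(x,y)=\max\{\varphi_{n-1}(y),\ \varphi_{n-1}(y)-\varphi_n(x),\ \lambda_m^n(x)\},\qquad x\in\mathbb R^d,\ y\in Y.\tag{14}$$

The root has the cost $f_{i_0}(y)=\max\{\varphi_{T-1}(y),h_{T-1}\}$.

With an epigraph variable and slack variables, this is a problem of the form (1), since only the coefficients of $\lambda_m^n$ vary within a stage. Take these coefficients as the observation $\xi$. For any given $\gamma_1>0$ and $\gamma_2\ge1$, the set (4) is the whole simplex when $\Sigma_i$ is a sufficiently large multiple of the identity (compare [2, Proposition 1]).

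Assumption 1 clearly holds. All cuts used below come from subgradients on $\mathbb R^d$, and (14) is $2$-Lipschitz in $x$. Hence Assumption 2 holds with $L=2$ and $D=\sqrt{d+15}$.

By induction on the height, every cost-to-go function is nonnegative and vanishes at $y^\circ$, and the $m$th child of a node of height $n$ has the value function

$$Q_m(x)=\max\{0,\ -\varphi_n(x),\ \lambda_m^n(x)\}.\tag{15}$$

Indeed, the right side is a lower bound by (a), and it is attained at $y=y^\circ$.

To describe the run, call a node *solved* if its model is nonnegative on $Y$. Leaves are solved, and a solved node remains solved. For a solved child, the argument for (15) shows that $\hat Q_m=Q_m$.

Say that a node of height $n\ge1$ is at *position* $\ell\in\{0,\dots,N_n\}$ if

* its model is $\max\{-\varphi_n,\lambda_1^n,\dots,\lambda_\ell^n\}$;
* its children $1,\dots,\ell$ are solved;
* when $n\ge2$, each child $m>\ell$ is at position $\#\{k\le\ell:\lambda_m^n(z_k^n)>0\}$.

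Suppose that the $m$th child of a node of height $n\ge2$ is at position $\ell'$. Its model is at least $-\varphi_{n-1}$, so by (14),

$$\hat Q_m\ge\max\{0,-\varphi_n\}\quad\text{on }\mathbb R^d.\tag{16}$$

By (b), its model equals $-\varphi_{n-1}$ at $y^\circ$, at $y^\bullet$ and, if $\ell'<N_{n-1}$, at $z_{\ell'+1}^{n-1}$. Using (a), we obtain two facts for $x\in Y$.

* **(d)** If $\lambda_m^n(x)\le h_{n-1}$, then $\hat Q_m(x)=0$. The minimum is attained at $y^\bullet$ and, if $\ell'<N_{n-1}$, at $z_{\ell'+1}^{n-1}$.
* **(e)** If $\lambda_m^n(x)\le0$, the minimum is also attained at $y^\circ$.

**Lemma 13** *Suppose that a node of height $n\ge1$ is at position $\ell$ at the start of an iteration, and that its trial point is $x$. The iteration can be completed in its subtree so that the node*

*(i) remains at position $\ell$, if $x=y^\circ$;*

*(ii) becomes solved, if $x=y^\bullet$;*

*(iii) moves to position $\ell+1$, if $\ell<N_n$ and $x=z_{\ell+1}^n$.*

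*Proof* We use induction on $n$. In the subtrees of solved children, take arbitrary minimizers and subgradients. The choices below concern the other children, which exist only if $n\ge2$.

In cases (i) and (ii), property (b) gives $\lambda_m^n(x)\le0$ for all $m$. By (e), we may give each child $m>\ell$ the trial point $y^\circ$, and by induction it keeps its position. After the children have been updated, (15) and (d) show that $\hat Q_m(x)=0$ for all $m$. Thus $\hat{\mathcal Q}=\max_m\hat Q_m$ vanishes at $x$. By (15) and (16), it is everywhere at least $\max\{0,-\varphi_n\}$. We may therefore take the cut $-\varphi_n$ in case (i) and the cut $0$ in case (ii).

In case (iii), give child $\ell+1$ the trial point $y^\bullet$, as (d) permits. By induction it becomes solved. Consider a child $m>\ell+1$ at position $\ell'$. If $\lambda_m^n(x)\le0$, give it $y^\circ$, so that it keeps its position. If $\lambda_m^n(x)>0$, then (c) gives $\ell'+1\le N_{n-1}$ and $\lambda_m^n(x)\le h_{n-1}$. By (d), we may give it $z_{\ell'+1}^{n-1}$, so that it advances by one. The children now meet the requirements of position $\ell+1$.

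After the update, $\hat Q_m(x)=0$ for every $m$. For $m\le\ell+1$, this follows from (15) and (b). For $m>\ell+1$, it follows from (c) and (d) if $n\ge2$, and from (c) and (15) if $n=1$, because $h_0=0$. Finally,

$$\lambda_{\ell+1}^n\le Q_{\ell+1}=\hat Q_{\ell+1}\le\hat{\mathcal Q}\quad\text{on }\mathbb R^d,$$

with equality at $x$. We may therefore take the cut $\lambda_{\ell+1}^n$. □

**Theorem 14** *Let $d\ge1$, $T\ge2$, $\gamma_1>0$ and $\gamma_2\ge1$. There are $c,\epsilon_0>0$, depending only on $d$ and $T$, with the following property. For every $\epsilon\in(0,\epsilon_0)$, there are a linear problem (1) with ambiguity sets (4) and a run of Algorithm 1, satisfying Assumptions 1 and 2 with $L=2$ and $D=\sqrt{d+15}$, such that*

$$\Gamma_K>\epsilon\qquad\text{for all }2\le K\le c\,\epsilon^{-\beta}.$$

*If $d\ge3$, both $v^*-v^K$ and the suboptimality of $\bar x^K$ exceed $\epsilon$ for these $K$.*

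*Proof* First let $d\ge3$, so that $\beta=\alpha_{T-1}$. Use Lemma 12 with $n=T-1$ and $h=3\epsilon$, and consider the problem constructed above. Its optimal value is $v^*=h$, attained at $y^\circ$.

In the first iteration, give every node the trial point $y^\circ$. Working upward and using (15), (16) and (d), we may take the cut $-\varphi_n$ at every node of height $n\ge1$. All non-leaf nodes are then at position $0$.

When the root is at position $\ell<N_{T-1}$, the sum of its cost and its model is nonnegative. By (a) and (b), the sum vanishes at $z_{\ell+1}^{T-1}$. Choose this trial point and apply Lemma 13(iii). In this way we obtain

$$v^k=0,\qquad x_{i_0}^k=z_{k-1}^{T-1}\qquad(2\le k\le N_{T-1}+1).$$

For $K$ in this range, $v^*-v^K=3\epsilon$. Since $\varphi_{T-1}$ is affine, (a) gives $f_{i_0}(\bar x^K)\ge3h/2$. As $\mathcal Q_{i_0}\ge0$, the suboptimality of $\bar x^K$ is at least $3\epsilon/2$. The claim follows from $N_{T-1}\ge c_{T-1}(3\epsilon)^{-\beta}$.

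Now let $d\le2$, so that $\beta=1$. Take a tree with a single scenario and states in $[0,1]$, padded with a zero coordinate if $d=2$. Let the root cost be $x$, let the second-stage cost be $\max\{0,1-2x\}$, where $x$ is the root state, and let all later costs be zero. Then $v^*=1/2$. Starting from $x_{i_0}^1=0$ and using derivatives as slopes, the method produces $x_{i_0}^2=1$ and $x_{i_0}^k=1/2$ for $k\ge3$. Hence $\Gamma_K\ge1/(2(K-1))$. □

## 5 Conclusion

Under Assumptions 1 and 2, the decomposition method of [2] closes the gap (6) at a rate that is uniform over scenario trees and ambiguity sets, and the worst-case exponent of its iteration count is the number $\beta$ in (2). For fixed $d$, $T$, $L$, $D$ and $\epsilon$, the number of subproblems solved is therefore linear in the size of the tree. For $d\ge3$, the exponent increases strictly with the number of stages but stays below $d/2$. When $d=4$, it equals $3/2$, $15/8$ and $27/14$ for two, three and four stages, and tends to $\sqrt{15}/2$.

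Several questions remain open. The logarithmic factor for $d=3$ may be removable, and the power of $T$ in Theorem 10 has not been optimized. The theorem is an a priori bound and does not supply an adaptive stopping test. Finally, the examples in Section 4 rely on ties and on ambiguity sets that contain every distribution, so particular tie-breaking rules or smaller ambiguity sets may allow faster convergence.
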